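\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\hK}{\hat K}
\newcommand{\LL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\POL}{\mathsf{POL}}
\newcommand{\POLS}{\mathsf{POL}^-}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NEXPTIME}{\mathsf{NEXPTIME}}
\newcommand{\NTIME}{\mathsf{NTIME}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\AEq}{\mathsf{AE}[n^2]}
\newcommand{\SAT}{\mathrm{SAT}}
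\newcommand{\both}{\mathit{both}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\is}{\mathit{is}}
\newcommand{\pibd}{\pi_{\mathrm{bd}}}
\newcommand{\piin}{\pi_{\mathrm{in}}}

\title{On one observer and on many: A sharp complexity study of star-free public observation logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In public observation logic, agents learn by discarding the states whose expected observations disagree with what they see. Satisfiability in the star-free fragment of this logic is known to be $\NEXPTIME$-complete for two agents, while the known lower bound for one agent was $\PSPACE$. We show that one agent and two actions already give $\NEXPTIME$-completeness, either with one propositional variable and modal depth two, or with no variable and modal depth three. We classify the star-free fragments obtained by bounding these four parameters. We also sharpen the exponential bound. With at least two actions, and under reductions of linear length, the single-agent problem is complete for nondeterministic time $2^{O(n)}$, and the multi-agent problem is complete for alternating time $2^{O(n)}$ with $O(n^2)$ universal steps. In the worst case, smallest models have $2^{\Theta(n)}$ and $2^{\Theta(n^2)}$ states respectively.
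\end{abstract}

\section{Introduction}

An agent who watches a system often knows how it would behave in each of several circumstances, without knowing which of them is the actual one. Epistemic logic \cite{FHMV} describes such uncertainty by a set of possible states. \emph{Public observation logic} ($\POL$) \cite{DGVW} attaches to each state the sequences of actions that can be expected there. Seeing an action then rules out the states that do not allow it. Even with one observer, a short specification can call for very many states.

\begin{example}\label{ex:robot}
A delivery robot passes $m$ junctions and turns left or right at each. In normal operation it may take any route. In replay mode it follows a single stored route. Its supervisor sees the turns, but neither the mode nor the stored route. If no route is to reveal that the robot operates normally, she must consider a different replay state for each of the $2^m$ routes.
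\end{example}

Chakraborty, Ghosh, Ghosh and Schwarzentruber \cite{CGGS23} proved that satisfiability in $\POLS$, the fragment of $\POL$ without Kleene star, is $\NEXPTIME$-complete. Their lower bound uses two agents, unboundedly many propositional variables and unbounded modal depth. For one agent they proved $\PSPACE$-hardness and left $\NEXPTIME$-completeness open. We settle this question and strengthen their theorem in three ways (cf.\ Figure~\ref{fig:results}).

\begin{enumerate}
\item \emph{Minimal resources.} One agent and two actions suffice for $\NEXPTIME$-hardness, with one variable at modal depth two, or with no variable at modal depth three (Theorem~\ref{thm:one}). Any bounds on these four parameters that exclude both cases put the problem in $\PSPACE$. Theorem~\ref{thm:class} gives the full classification.
\item \emph{The exponent.} With at least two actions, we determine the complexity up to reductions of linear length, for one agent and for several (Theorems~\ref{thm:one} and~\ref{thm:two}). In particular, the single-agent problem has nondeterministic time complexity $2^{\Theta(n)}$, unconditionally.
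\item \emph{The size of models.} With at least two actions, formulas of length $n$ need $2^{\Theta(n)}$ states in the worst case for one agent, and $2^{\Theta(n^2)}$ states for two or more (Theorem~\ref{thm:size}).
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tabular}{l|l|l|l}
 & $d=1$ & $d=2$, $v=0$ & $d=2$, $v\ge1$, or $d\ge3$\\ \hline
No agent & $\NP$-complete & $\PSPACE$-complete & $\PSPACE$-complete\\ \hline
One or more agents & $\NP$-complete & $\PSPACE$-complete & $\NEXPTIME$-complete
\end{tabular}

\bigskip
\begin{tabular}{l|l|l}
 & Single-agent & Multi-agent\\ \hline
Known from \cite{CGGS23} & $\PSPACE$-hard, in $\NEXPTIME$ & $\NEXPTIME$-complete\\ \hline
Under linear reductions & $\NE$-complete & $\AEq$-complete\\ \hline
States needed & $2^{\Theta(n)}$ & $2^{\Theta(n^2)}$
\end{tabular}
\caption{Satisfiability in $\POLS$ with at least two actions. Above, $d$ bounds the modal depth and $v$ the number of variables. Below, neither is bounded. The classes $\NE$ and $\AEq$ are defined in Section~\ref{sec:classes}.\label{fig:results}}
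\end{figure}

\emph{Outline.} Section~\ref{sec:back} fixes the definitions, and Section~\ref{sec:app} formalizes Example~\ref{ex:robot}. Section~\ref{sec:alg} gives an algorithm, and Section~\ref{sec:hard} proves the matching lower bounds. Section~\ref{sec:frag} classifies the fragments. Sections~\ref{sec:rel} and~\ref{sec:persp} treat earlier work and open questions.

\section{Background}\label{sec:back}

\subsection{The logic \texorpdfstring{$\POLS$}{POL-}}

We use the logic of \cite{CGGS23}, with the diamonds taken as primitive. Fix a finite set of agents and a finite set $\Sigma$ of actions.

\begin{defi}[Syntax]
Observation expressions and formulas are given by
\[
\pi::=\emptyset\mid\ep\mid a\mid\pi\pi\mid\pi+\pi,
\qquad
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\hK_i\phi\mid\dia\pi\phi,
\]
where $a$ is an action, $p$ a propositional variable and $i$ an agent.
\end{defi}

We put $K_i=\neg\hK_i\neg$ and $[\pi]=\neg\dia\pi\neg$, and omit $i$ when there is one agent. The language of $\pi$ is $\LL(\pi)$. The \emph{modal depth} of a formula is the nesting depth of its operators $\hK_i$ and $\dia\pi$, each counting as one. The \emph{knowledge depth} $\kappa(\phi)$ counts only the operators $\hK_i$.

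The length $|\phi|$ is the number of symbols of $\phi$, with all powers written out in full. We abbreviate
\[
\pi^{\le j}:=(\pi+\ep)^j,\qquad \pi^{[j,j']}:=\pi^j\pi^{\le j'-j},\qquad B:=0+1,\qquad \both:=\dia0\top\wedge\dia1\top .
\]

\begin{defi}[Models and truth]
A model consists of a non-empty set of states, an equivalence relation $\sim_i$ for each agent, and, for each state $s$, a set $V(s)$ of variables and an expression $\mathit{Exp}(s)$ with non-empty language, its \emph{expectation}. Let $P_s$ be the set of prefixes of words in $\LL(\mathit{Exp}(s))$. The state $s$ \emph{survives} $w$ if $w\in P_s$. For $w\in P_s$ we define $s,w\models\phi$ by the Boolean clauses and
\[
\begin{array}{lcl}
s,w\models p&\Leftrightarrow&p\in V(s),\\
s,w\models\hK_i\psi&\Leftrightarrow&s',w\models\psi\text{ for some }s'\sim_i s\text{ with }w\in P_{s'},\\
s,w\models\dia\pi\psi&\Leftrightarrow&s,wu\models\psi\text{ for some }u\in\LL(\pi)\text{ with }wu\in P_s.
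\end{array}
\]
We write $s\models\phi$ for $s,\ep\models\phi$. A formula is \emph{satisfiable} if this holds at some state of some model.
\end{defi}

Thus $s,w\models\phi$ is the relation $\mathcal M|_w,s\models\phi$ of \cite{CGGS23}, with the update unfolded. Agents and actions that do not occur in a formula do not affect its satisfiability. The next lemma lets us use any fixed alphabet in lower bounds.

\begin{lemma}\label{lem:code}
Let $c:\Gamma\to\{0,1\}^r$ be injective, with $r\ge1$. Let $c(\phi)$ result from a formula $\phi$ over $\Gamma$ by replacing each action with its code. Then $\phi$ has a model on a given set of states iff $c(\phi)$ has one.
\end{lemma}

\begin{proof}
Suppose that two models, over $\Gamma$ and over $\{0,1\}$, differ only in their sets $P_s$ and $P'_s$, and that $w\in P_s$ iff $c(w)\in P'_s$. By induction, $s,w\models\psi$ in the first iff $s,c(w)\models c(\psi)$ in the second. Given $P'_s$, take $P_s=c^{-1}(P'_s)$. Given $P_s$, take for $P'_s$ the prefix closure of $c(P_s)$. The latter works because the codes are distinct and of equal length.
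\end{proof}

For fixed $\Gamma$, the coding preserves modal depth and multiplies length by at most a constant.

\subsection{Complexity classes}\label{sec:classes}

A \emph{linear reduction} is a polynomial-time many-one reduction whose output has length $O(n)$ on inputs of length $n$. Our linear reductions use a fixed finite set of symbols, so they are also linear when length is measured in bits. As usual, $\NE=\NTIME(2^{O(n)})$.

A non-halting configuration of an alternating machine \cite{CKS} is existential or universal. We require a universal configuration to have exactly two successors, and call a step from it a \emph{universal step}.

\begin{defi}
$\AEq$ is the class of languages accepted by alternating machines that make, on every computation path, $2^{O(n)}$ steps, of which $O(n^2)$ are universal.
\end{defi}

A nondeterministic machine can guess a whole accepting tree, so $\NE\subseteq\AEq\subseteq\NTIME(2^{O(n^2)})$.

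\section{An application}\label{sec:app}

In Example~\ref{ex:robot}, let $0$ and $1$ be the two turns, let $p$ stand for replay mode, and let $m\ge1$. The situation is described by
\[
\mathit{Replay}_m:=[B^{\le m-1}]\both\ \wedge\ [B^m]\hK p\ \wedge\ K\bigl(p\to[B^{\le m-1}]\neg\both\bigr).
\]
This formula has length $O(m)$. It holds at a $\neg p$-state with expectation $B^m$ whose class otherwise consists of one $p$-state with expectation $x$ for each $x\in\{0,1\}^m$.

Every model of $\mathit{Replay}_m$ has at least $2^m$ states. By the first two conjuncts, each route is survived by a $p$-state of the class. By the third, no such state survives two routes, since $\both$ would hold after their longest common prefix.

A satisfiability solver can check that such a specification is consistent, and can test its consequences. For instance, $\mathit{Replay}_m\wedge(p\vee\dia{B^{\le m}}K\neg p)$ is unsatisfiable: the robot operates normally, but the supervisor does not learn this during the trip. Our single-agent lower bound develops this example. Routes become cells of a grid, and each auxiliary state survives three routes, which must be neighbouring cells.

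\section{An Algorithm for Satisfiability in \texorpdfstring{$\POLS$}{POL-}}\label{sec:alg}

Membership in $\NEXPTIME$ is due to \cite{CGGS23}. We need more precise bounds. To get them we combine word-labelled formulas, as in that paper, with tree models, as in \cite{HM}.

\subsection{Certificates}

Let $n=|\phi|$. Let $I$ be the least set of pairs that contains $(\ep,\phi)$ and is closed under these rules:
\begin{itemize}
\item from $(w,\neg\psi)$ or $(w,\hK_i\psi)$, add $(w,\psi)$;
\item from $(w,\psi\wedge\chi)$, add $(w,\psi)$ and $(w,\chi)$;
\item from $(w,\dia\pi\psi)$, add $(wu,\psi)$ for all $u\in\LL(\pi)$.
\end{itemize}
The words paired with an occurrence of a subformula belong to the concatenation of the expressions above it. They have length at most $n$. There are at most $2^n$ of them, because $|\LL(\pi)|\le2^{|\pi|}$. Put
\[
N:=n(n+1)\ \text{ if there is one action},\qquad N:=n2^n\ \text{ otherwise}.
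\]
Then $|I|\le N$, and $I$ is computable in time polynomial in $N$. Let $W$ be the set of prefixes of the words occurring in $I$.

A \emph{description} is a triple $(P,V,Y)$, where $P\subseteq W$ is non-empty and prefix-closed, $V$ is a set of variables of $\phi$, and $Y\subseteq I$ contains only pairs whose word is in $P$. For the pairs of $I$ with $w\in P$ we require:
\begin{itemize}
\item $(w,\top)\in Y$, and $(w,p)\in Y$ iff $p\in V$;
\item $(w,\neg\psi)\in Y$ iff $(w,\psi)\notin Y$;
\item $(w,\psi\wedge\chi)\in Y$ iff $(w,\psi)\in Y$ and $(w,\chi)\in Y$;
\item $(w,\dia\pi\psi)\in Y$ iff $(wu,\psi)\in Y$ for some $u\in\LL(\pi)$.
\end{itemize}
A family of descriptions is an \emph{$i$-cluster} if, for each member $(P,V,Y)$ and each $(w,\hK_i\psi)\in I$ with $w\in P$, we have $(w,\hK_i\psi)\in Y$ iff $(w,\psi)\in Y'$ for some member $(P',V',Y')$.

\begin{defi}[Certificate]
A certificate for $\phi$ is a tree of height at most $\kappa(\phi)$, with descriptions on the nodes and agents on the edges, such that:
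\begin{enumerate}
\item the description of the root contains $(\ep,\phi)$;
\item each node has at most $N$ children, and consecutive edges on a branch carry different agents;
\item if $x$ has level less than $\kappa(\phi)$ and is not entered by an $i$-edge, then $x$ and its $i$-children form an $i$-cluster.
\end{enumerate}
\end{defi}

\subsection{Soundness and Completeness}

\begin{proposition}\label{prop:cert}
A satisfiable formula has a certificate. A formula with a certificate has a model whose states are the nodes of that certificate.
\end{proposition}

\begin{proof}
Let $s_0\models\phi$. Each state $s$ has a description, formed by $P_s\cap W$, the variables of $\phi$ in $V(s)$, and the pairs $(w,\psi)\in I$ with $w\in P_s$ and $s,w\models\psi$. We build a tree of copies of states, starting with a copy of $s_0$. Let $x$ be a copy of $s$, and let $x$ and $i$ be as in condition~3. For each $(w,\hK_i\psi)\in I$, choose a state $s'\sim_i s$ with $w\in P_{s'}$ and $s',w\models\psi$, if there is one. Make a copy of it an $i$-child of $x$. In total $x$ gets at most $|I|$ children. The node $x$ and its $i$-children copy states of one $\sim_i$-class and include all the witnesses needed in that class. So they form an $i$-cluster.

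Conversely, take a certificate. A node $x$ with description $(P,V,Y_x)$ becomes a state with valuation $V$ and expectation $\sum_{w\in P}w$. Let $\sim_i$ be the equivalence relation generated by the $i$-edges. We show by induction on $\psi$ that
\[
x,w\models\psi\iff(w,\psi)\in Y_x
\]
whenever $(w,\psi)\in I$, $w\in P_x$ and $\mathrm{level}(x)+\kappa(\psi)\le\kappa(\phi)$. The definition of descriptions handles every case except $\psi=\hK_i\chi$. In that case $\mathrm{level}(x)<\kappa(\phi)$. Let $y$ be the parent of $x$ if $x$ is entered by an $i$-edge, and let $y=x$ otherwise. By condition~2, the $\sim_i$-class of $x$ consists of $y$ and its $i$-children. By condition~3 it is an $i$-cluster. Its members have level at most $\mathrm{level}(x)+1$, so the induction hypothesis applies to $\chi$ at all of them. The cluster condition now gives the equivalence. By condition~1, the root satisfies $\phi$.
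\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item A satisfiable $\POLS$ formula of length $n$ has a model with $2^{O(n^2)}$ states, and satisfiability is in $\AEq$.
\item With at most one agent, $2^{O(n)}$ states suffice, and satisfiability is in $\NE$.
\item With one action, satisfiability is in $\PSPACE$. It is in $\NP$ if, in addition, there is at most one agent or the modal depth is bounded by a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
A certificate has at most $(N+1)^{\kappa(\phi)}$ nodes. With at most one agent its height is at most one, so it has at most $N+1$ nodes. It can be checked in time polynomial in its size and $N$. This gives the bounds on states and the memberships in $\NE$ and $\NP$.

An alternating machine can search for a certificate one branch at a time. It guesses a root that meets condition~1. At a node of level less than $\kappa(\phi)$, it guesses the children, checks conditions~2 and~3 for that node, and universally chooses a child. It accepts at level $\kappa(\phi)$, or when the checks succeed and there is no child. It runs in time polynomial in $N$ and makes at most $\kappa(\phi)\lceil\log_2N\rceil=O(n^2)$ universal steps. With one action this is alternating polynomial time, which equals $\PSPACE$ \cite{CKS}.
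\end{proof}

\section{Hardness of Satisfiability with One and Two Agents}\label{sec:hard}

\subsection{Computations as Tilings}

We use the standard encoding of computations by tiles \cite{vEB}, with two extra components that expose the result of the computation. Fix a nondeterministic one-tape machine $\cN$ with states $Q$ and tape alphabet $\Delta$. Its tape begins with an end marker, to the left of which it never moves. In its final state $q_f$ it idles. A configuration is a word over $\Delta\cup(Q\times\Delta)$ with exactly one letter from $Q\times\Delta$, the \emph{head}.

The \emph{basic tiles} are the following quadruples of colours (bottom, top, left, right). Here $\circ$ is a neutral colour.
\[
\begin{array}{ll}
(a,a,\circ,\circ),\ \ (a,(q,a),\overrightarrow{q},\circ),\ \ (a,(q,a),\circ,\overleftarrow{q})&\text{for all }a\in\Delta,\ q\in Q,\\[1mm]
((q,a),(q',a'),\circ,\circ)&\text{for each transition }(q,a)\to(q',a',\text{stay}),\\[1mm]
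((q,a),a',\circ,\overrightarrow{q'})&\text{for each transition }(q,a)\to(q',a',\text{right}),\\[1mm]
((q,a),a',\overleftarrow{q'},\circ)&\text{for each transition }(q,a)\to(q',a',\text{left}).
\end{array}
\]
A \emph{tile} $t$ is a basic tile together with a symbol $\mathrm{out}(t)\in\Delta$ and a bit $\mathrm{last}(t)$. If $\mathrm{last}(t)=1$, the top colour must be $\mathrm{out}(t)$ or $(q_f,\mathrm{out}(t))$. Let $T$ be the set of tiles. It depends only on $\cN$. Define vertical and horizontal compatibility by
\begin{align*}
(t,t')\in R_1&\iff\mathrm{last}(t)=1,\text{ or else }\mathrm{top}(t)=\mathrm{bottom}(t')\text{ and }\mathrm{out}(t)=\mathrm{out}(t'),\\
(t,t')\in R_2&\iff\mathrm{right}(t)=\mathrm{left}(t').
\end{align*}

Let $m\ge2$ and $M=2m$. A \emph{cell} is a word $z\in\{0,1\}^M$. Its bits at positions $J_1=[1,m]$ give its row, and those at $J_2=[m+1,2m]$ give its column, most significant bit first. Put $z^{(0)}=z$. For $r=1,2$, let $z^{(r)}$ result from adding $1$ modulo $2^m$ to the number at positions $J_r$. A \emph{tiling} is a map $f$ from cells to $T$ with $(f(z),f(z^{(r)}))\in R_r$ for all $z$ and $r=1,2$. Its \emph{input} is the sequence of bottom colours of row $0$. Its \emph{output} is the sequence of symbols $\mathrm{out}$ of row $0$.

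Our actions are $\#$, $0$, $1$, and three \emph{tile letters} $t_0,t_1,t_2$ for each $t\in T$. For $U\subseteq T$ put $U_r:=\sum_{t\in U}t_r$. A \emph{constraint} is an expression $\pi$ all of whose words end in a letter of $T_0$. A tiling $f$ \emph{avoids} $\pi$ if no word $\#^Mz\,f(z)_0$ lies in $\LL(\pi)$. Writing $\{\ldots\}$ for the set of tiles with the stated property, put
\[
\pibd:=\#^M\bigl(1^mB^m\{\mathrm{last}=0\}_0+1^{\le m-1}0B^{\le M}\{\mathrm{last}=1\}_0+B^m0^m\{\mathrm{left}\ne\circ\}_0\bigr).
\]
A tiling avoids $\pibd$ iff $\mathrm{last}=1$ holds exactly in the last row and column $0$ is neutral on the left.

\begin{lemma}\label{lem:run}
Let $C$ be a configuration of length $2^m$ and let $\tau\in\Delta^{2^m}$. Some tiling that avoids $\pibd$ has input $C$ and output $\tau$ iff $\cN$ has a run of $2^m$ steps from $C$ that stays within these tape cells and ends in $q_f$ with tape contents $\tau$.
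\end{lemma}

\begin{proof}
In such a tiling every row is neutral at both ends, since $R_2$ wraps around. Suppose that the bottom of a row is a configuration. The tile over the head executes a transition. Every non-neutral side colour joins this tile to the neighbour that receives the head, and all remaining tiles copy their symbol. So the top of the row is a successor configuration. Every successor within these tape cells arises in this way. The relation $R_1$ chains the $2^m$ rows together and keeps $\mathrm{out}$ constant on columns. It imposes nothing between the last row and row $0$. The condition on tiles with $\mathrm{last}=1$ says that the run ends in $q_f$ with the output on its tape.
\end{proof}

Let $c_0c_1\cdots$ be the initial configuration on an input word of length $n$. Let $\ell$ be least with $2^\ell\ge n+2$, so that $c_j$ is blank for $j\ge2^\ell$, and assume $m>\ell$. For a binary word $u$ of length $\ell$ and value $j$, put $\rho_u:=\{\mathrm{bottom}\ne c_j\}_0$. For shorter $u$, put $\rho_u:=0\rho_{u0}+1\rho_{u1}$. A tiling has the initial configuration as its input iff it avoids
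\[
\piin:=\#^M0^m\bigl(0^{m-\ell}\rho_\ep+0^{\le m-\ell-1}1B^{\le m}\{\mathrm{bottom}\ne\text{blank}\}_0\bigr).
\]
The lengths of $\pibd$ and $\piin$ are $O(m)$ and $O(m+n)$.

\subsection{One Agent}

We first describe a state that checks one cell against its two neighbours. The \emph{probe} of a tiling $f$ at a cell $z$ is a state with expectation
\[
\sum_{r=0}^2\#^M\,z^{(r)}\,f(z^{(r)})_r .
\]
Comparing the three addresses with one conjunct per bit would give a formula of quadratic length. The common prefix $\#^M$ avoids this. After $\#^j$ has been observed, the $j$th address bit is at a distance that does not depend on $j$, so one formula can read it for all $j$.

Put $A:=\#+0+1$ and $Z:=\#^MB^M$. For $r\in\{0,1,2\}$ and $e,b\in\{0,1\}$, let
\[
\beta^e_{r,b}:=\dia{A^{M-1+e}\,b\,A^{\le M}\,T_r}\top,
\qquad
\delta_r:=\neg(\beta^0_{0,1}\leftrightarrow\beta^0_{r,1}).
\]
Suppose that $s$ survives $\#^Mz\,t_r$ and that $1\le j\le M-e$. After $\#^j$, the next $M-1+e$ letters of this word are $M-j$ symbols $\#$ and $j+e-1$ bits. Hence
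\begin{equation}\label{eq:read}
s,\#^j\models\beta^e_{r,b}\qquad\text{for }b=z_{j+e}.
\end{equation}
For a constraint $\pi$, let $\Test(\pi)$ be the conjunction of
\begin{align}
&\dia{ZT_0}\top\wedge\dia{ZT_1}\top\wedge\dia{ZT_2}\top\wedge[\pi]\bot,\label{eq:t1}\\
&[\#^{[1,M]}]\bigwedge_{r,e}\neg(\beta^e_{r,0}\wedge\beta^e_{r,1}),\label{eq:t2}\\
&\bigwedge_{r=1,2}\Bigl([\#^{J_{3-r}}]\neg\delta_r\ \wedge\ [\#^{rm}]\delta_r\ \wedge\ [\#^{J_r\setminus\{rm\}}]\bigl(\delta_r\leftrightarrow(\beta^1_{0,1}\wedge\beta^1_{r,0})\bigr)\Bigr),\label{eq:t3}\\
&\bigwedge_{r=1,2}\ \bigwedge_{(t,t')\notin R_r}\neg\bigl(\dia{Zt_0}\top\wedge\dia{Zt'_r}\top\bigr).\label{eq:t4}
\end{align}

\begin{claim}\label{cl:test}
The probes of a tiling that avoids $\pi$ satisfy $\Test(\pi)$. Conversely, let $s\models\Test(\pi)$ survive $\#^Mz\,t_0$, where $z$ is a cell. Then this word is not in $\LL(\pi)$, and for each $r=1,2$ the state $s$ survives a word $\#^Mz^{(r)}t'_r$ with $(t,t')\in R_r$.
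\end{claim}

\begin{proof}
By the rule for carries, a cell $y$ equals $z^{(r)}$ iff the following hold:
\begin{itemize}
\item $y$ and $z$ agree on $J_{3-r}$, and differ at position $rm$;
\item at any other $j\in J_r$, they differ exactly when $z_{j+1}=1$ and $y_{j+1}=0$.
\end{itemize}
The probe at $z$ survives just one word ending in $T_r$. So for $1\le j\le M$, the formula $\beta^e_{r,b}$ holds there after $\#^j$ iff $j+e\le M$ and bit $j+e$ of $z^{(r)}$ is $b$. This gives \eqref{eq:t2} and \eqref{eq:t3}. Formulas \eqref{eq:t1} and \eqref{eq:t4} hold because the tiling avoids $\pi$ and respects $R_1$ and $R_2$.

For the converse, \eqref{eq:t1} shows that $\#^Mz\,t_0\notin\LL(\pi)$, and that $s$ survives $\#^My\,t'_r$ for some cell $y$ and tile $t'$. Let $1\le j\le M-e$. By \eqref{eq:read} and \eqref{eq:t2}, after $\#^j$ the formula $\beta^e_{0,b}$ holds iff $z_{j+e}=b$, and $\beta^e_{r,b}$ holds iff $y_{j+e}=b$. So \eqref{eq:t3} gives $y=z^{(r)}$, and \eqref{eq:t4} gives $(t,t')\in R_r$.
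\end{proof}

Next we demand a probe at each cell, and make all probes that mention a cell agree on its tile. Given a formula $\sigma(a)$ for each tile letter $a$, put
\begin{align*}
\mathit{Grid}(\sigma):={}&\dia{\#^M}\top\wedge[\#^MB^{\le M-1}]\both\\
&\wedge\ [Z]\Bigl(\bigvee_{t}\sigma(t_0)\ \wedge\bigwedge_{t\ne t'}\bigwedge_{r,r'}\neg\bigl(\sigma(t_r)\wedge\sigma(t'_{r'})\bigr)\Bigr).
\end{align*}
We use two instances, in which $a$ ranges over the tile letters:
\begin{align*}
\Phi(\pi):={}&\mathit{Grid}\bigl(a\mapsto\hK\dia a\top\bigr)\wedge K\bigl(\dia{ZT_0}\top\to\Test(\pi)\bigr),\\
\Psi_i(\pi):={}&\mathit{Grid}\bigl(a\mapsto\dia{a\#}\top\bigr)\wedge K_i\bigl(p\to\Test(\pi)\bigr)\\
&\wedge\bigwedge_a\Bigl([Z]\dia a\top\wedge[Za]\bigl(\dia\#\top\leftrightarrow\hK_ip\bigr)\Bigr).
\end{align*}
Both have length $O(m+|\pi|)$ and modal depth three. In the second, the current state records the tiling in its own expectation. Say that $s$ \emph{displays} $f$ if, for all cells $z$ and tiles $t$, it survives $\#^Mz\,t_0\#$ exactly when $t=f(z)$. For instance, $f$ is displayed by a state with expectation
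\[
E_f:=Z(T_0+T_1+T_2)+\sum_{z,r}\#^Mz\,f(z)_r\,\#.
\]

\begin{lemma}\label{lem:tile}
\begin{enumerate}
\item If $s\models\Phi(\pi)$, then some tiling avoids $\pi$. If $s\models\Psi_i(\pi)$, then $s$ displays such a tiling.
\item Let $f$ be a tiling that avoids $\pi$. Then $\Phi(\pi)$ holds at a state with expectation $Z$ whose class consists of itself and the probes of $f$. Also, $\Psi_i(\pi)$ holds at any state with expectation $E_f$ such that the $p$-states of its $\sim_i$-class are the probes of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For $\Phi$, let $\mathcal C$ be the class of $s$. For $\Psi_i$, let $\mathcal C$ be the set of $p$-states in its $\sim_i$-class. The first line of $\mathit{Grid}$ makes $s$ survive $\#^Mz$ for every cell $z$. In both cases
\[
s,\#^Mz\models\sigma(a)\iff\text{some state of }\mathcal C\text{ survives }\#^Mz\,a.
\]
For $\Psi_i$ this follows from its last conjunct. By the second line of $\mathit{Grid}$, there is exactly one tile $f(z)$ such that some state of $\mathcal C$ survives $\#^Mz\,f(z)_r$ for some $r$. Moreover, some $s'\in\mathcal C$ survives $\#^Mz\,f(z)_0$. This state satisfies $\Test(\pi)$. By Claim~\ref{cl:test}, the word $\#^Mz\,f(z)_0$ is not in $\LL(\pi)$, and for $r=1,2$ the state $s'$ survives some $\#^Mz^{(r)}t'_r$ with $(f(z),t')\in R_r$. Uniqueness gives $t'=f(z^{(r)})$. So $f$ is a tiling that avoids $\pi$. In the case of $\Psi_i$, the choice of $\sigma$ shows that $s$ displays $f$.

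2. Each map $z\mapsto z^{(r)}$ is a bijection. So some probe survives $\#^Mz\,t_r$ iff $t=f(z)$. This verifies $\mathit{Grid}$ and the last conjunct of $\Psi_i$. The probes satisfy $\Test(\pi)$ by Claim~\ref{cl:test}, and a state with expectation $Z$ falsifies $\dia{ZT_0}\top$. So the remaining conjuncts hold too.
\end{proof}

\begin{theorem}\label{thm:one}
With at least two actions, satisfiability in single-agent $\POLS$ is $\NEXPTIME$-complete. More precisely:
\begin{enumerate}
\item it is $\NE$-complete under linear reductions, even for variable-free formulas of modal depth three;
\item it is $\NEXPTIME$-complete under polynomial-time reductions for formulas with one variable and modal depth two.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}. Let $L\in\NE$. The quadratic one-tape simulation gives a machine $\cN$ as above that can reach $q_f$ exactly on the inputs in $L$, and can then do so in $2^{O(n)}$ steps. For an input $x$ of length $n$, choose $m=O(n)$ such that $m>\ell$ and $2^m$ exceeds this bound. Put $\pi=\pibd+\piin$. By Lemmas~\ref{lem:run} and~\ref{lem:tile},
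\[
x\in L\iff\Phi(\pi)\text{ is satisfiable}\iff\Psi_1(\pi)\text{ is satisfiable}.
\]
The formula $\Phi(\pi)$ has length $O(n)$, modal depth three and no variables. With Lemma~\ref{lem:code}, this proves item~1.

For item~2, note that a state satisfying \eqref{eq:t1} survives $\#^j$ for all $j\le M$. Consider a conjunct $[\#^J]\gamma$ of \eqref{eq:t2} or \eqref{eq:t3}. At such a state it is equivalent to $\bigwedge_{j\in J}\gamma_j$, where $\gamma_j$ results from $\gamma$ by replacing each $\dia{\pi'}\top$ with $\dia{\#^j\pi'}\top$. So $\Test(\pi)$ is equivalent to a formula of modal depth one and length $O(n^2)$. After this replacement, $\Psi_1(\pi)$ has modal depth two and the single variable $p$. We apply Lemma~\ref{lem:code} again.

Finally, padding reduces every language of $\NEXPTIME$ to one of $\NE$ in polynomial time. So both fragments are $\NEXPTIME$-hard.
\end{proof}

\begin{corollary}
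With at least two actions, there are constants $c'>c>0$ such that single-agent satisfiability is in $\NTIME(2^{c'n})$ but not in $\NTIME(2^{cn})$.
\end{corollary}

\begin{proof}
The nondeterministic time hierarchy theorem \cite{SFM} gives a language in $\NTIME(4^n)\setminus\NTIME(2^n)$. Theorem~\ref{thm:one} reduces it to formulas of length at most $Dn$, for a constant $D$. Take $c=1/(2D)$. The constant $c'$ comes from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Two Agents}

With a second agent we can arrange tilings in a tree, in which the output of each tiling is passed to its children. Choosing one child will simulate $n$ universal steps.

\begin{theorem}\label{thm:two}
With at least two agents and two actions, satisfiability in $\POLS$ is $\AEq$-complete under linear reductions. Three propositional variables suffice for hardness.
\end{theorem}

\begin{proof}
Membership is in Theorem~\ref{thm:upper}. Let $\cA$ be an alternating machine that makes $2^{O(n)}$ steps on each path, at most $cn^2$ of them universal, where $c$ is an integer. Let $x$ be an input of length $n\ge1$. Call a configuration of $\cA$ \emph{good} if $\cA$ accepts from it, and \emph{bad} otherwise.

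\smallskip\noindent\textbf{A machine that works in rounds.}
We choose $\cN$ as follows. Between rounds, its tape holds the end marker, $n$ in unary, and a list of at most $2^n$ reachable configurations of $\cA$, called \emph{entries}. Entries are written with symbols reserved for them. In the opening round, $\cN$ starts on $x$ and sets up this tape with the initial configuration of $\cA$ as the only entry. It then enters $q_f$.

Every later round starts in a special state $q_*$, with the head on an arbitrary tape cell. If this cell is not part of an entry, $\cN$ enters $q_f$ at once. Otherwise it keeps only this entry, makes $n$ passes over the list, and enters $q_f$. In a pass, it simulates $\cA$ from each entry, guessing the existential steps, until it reaches a halting or universal configuration. It deletes an accepting configuration, gets stuck on a rejecting one, and replaces a universal one by its two successors, which wait for the next pass.

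A round takes time and space $2^{O(n)}$. Choose $m=O(n)$ such that $m>\ell$ and $2^m$ exceeds both bounds. The definition of alternating acceptance gives two facts.
\begin{itemize}
\item[(a)] If all entries are good, then wherever the head starts, some run completes the round with all entries good.
\item[(b)] If the head starts on a bad entry, then every run that completes the round leaves a bad entry that is reached from it by a path with $n$ universal steps.
\end{itemize}

\noindent\textbf{The formula.}
We use variables $p,h_1,h_2$. For $U\subseteq T$, put $\is(U):=\dia{U_0\#}\top$. At a state that displays $f$, this holds after $\#^Mz$ iff $f(z)\in U$. Let $H$ be the set of tiles whose bottom colour is a head. For $a\in\Delta$, let $O^a$ be the set of tiles with $\mathrm{out}=a$, and let $X^a$ be the set of tiles with bottom colour $a$ or $(q_*,a)$. For $i=1,2$, let $\chi_i$ be the conjunction of $\Psi_i(\pibd)$ and
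\begin{align}
&[\#^M0^mB^{\le m-1}]\neg\bigl(\dia{0B^{\le m}}\is(H)\wedge\dia{1B^{\le m}}\is(H)\bigr),\label{eq:n1}\\
&[\#^M0^mB^m]\,\hK_i\bigl(h_{3-i}\wedge\is(H)\bigr),\label{eq:n2}\\
&[\#^M0^mB^m]\bigwedge_{a\in\Delta}\Bigl(\is(O^a)\to K_i\bigl(h_{3-i}\to\is(X^a)\bigr)\Bigr).\label{eq:n3}
\end{align}
The reduction outputs
\[
\Theta:=h_1\wedge[\piin\#]\bot\wedge(K_1K_2)^{cn+1}\bigl((h_1\to\chi_1)\wedge(h_2\to\chi_2)\bigr),
\]
coded as in Lemma~\ref{lem:code}. Its length is $O(n)$.

\smallskip\noindent\textbf{If $\cA$ accepts $x$, then $\Theta$ is satisfiable.}
We assign a tiling that avoids $\pibd$ to each finite sequence of columns, using Lemma~\ref{lem:run}. The empty sequence gets a tiling of the opening round. Suppose that a sequence has a tiling with output $\tau$. Its extension by a column $y$ gets a tiling of a round started on $\tau$ with the head at $y$. By (a), we can choose these rounds so that all entries remain good.

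Each sequence becomes a state with expectation $E_f$, where $f$ is its tiling. Its valuation is $\{h_i\}$, with $i=1$ if its length is even and $i=2$ otherwise. Its $\sim_i$-class consists of itself, its extensions by one column, and fresh probes of $f$ with valuation $\{p\}$. For each agent these classes are disjoint, and we let all other classes be singletons.

Every $h_i$-state satisfies $\Psi_i(\pibd)$ by Lemma~\ref{lem:tile}. It satisfies \eqref{eq:n1} because its input has one head. It satisfies \eqref{eq:n2} and \eqref{eq:n3} because the $h_{3-i}$-states of its $\sim_i$-class are exactly its extensions by one column. The tiling of the empty sequence avoids $\piin$, so $\Theta$ holds there. This model is infinite, but Proposition~\ref{prop:cert} also provides a finite one.

\smallskip\noindent\textbf{If $\Theta$ is satisfiable, then $\cA$ accepts $x$.}
Let $s_0\models\Theta$. By reflexivity, every $h_i$-state within $cn+1$ steps of $s_0$ along ${\sim_1}\cup{\sim_2}$ satisfies $\chi_i$. It therefore displays a tiling that avoids $\pibd$. The tiling of $s_0$ also avoids $\piin$, so its output is the tape after the opening round.

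Let $s$ be an $h_i$-state within $j\le cn$ steps of $s_0$, whose tiling has output $\tau$. Let $y$ be any column. By \eqref{eq:n2}, there is an $h_{3-i}$-state $s'\sim_i s$ whose tiling has a head in column $y$ of its input. By \eqref{eq:n1} at $s'$, this is the only head: two such columns would violate that formula after their longest common prefix. The state $s'$ survives all words $\#^Mz$, so \eqref{eq:n3} applies to it in every column. Its input is therefore $\tau$ with the head at $y$ in state $q_*$. By Lemma~\ref{lem:run}, its output is the tape after a completed round from this configuration.

If $\cA$ rejects $x$, the first entry is bad. We apply the previous paragraph $cn+1$ times, starting on this entry and each time choosing $y$ in the bad entry supplied by (b). This gives a computation path with $(cn+1)n>cn^2$ universal steps, a contradiction.
\end{proof}

\subsection{The Size of Models}

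\begin{theorem}\label{thm:size}
Assume at least two actions and at least one variable. Let $S_g(n)$ be the least number such that every satisfiable $\POLS$ formula with $g$ agents and length at most $n$ has a model with at most $S_g(n)$ states. Then $S_1(n)=2^{\Theta(n)}$, and $S_g(n)=2^{\Theta(n^2)}$ for $g\ge2$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds, and $\mathit{Replay}_m$ gives the lower bound for one agent. By Lemma~\ref{lem:code}, it remains to find a satisfiable two-agent formula of length $O(m)$ over $\{\#,0,1,!\}$ whose models have at least $2^{m^2}$ states.

Call $s'$ a \emph{child} of $s$ if either $s\models\neg p$, $s'\models p$ and $s\sim_1s'$, or $s\models p$, $s'\models\neg p$ and $s\sim_2s'$. The operators
\[
\Diamond\psi:=\bigl(\neg p\wedge\hK_1(p\wedge\psi)\bigr)\vee\bigl(p\wedge\hK_2(\neg p\wedge\psi)\bigr),\qquad\Box\psi:=\neg\Diamond\neg\psi
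\]
quantify over the surviving children. For $0\le j\le m$ and $x\in\{0,1\}^m$, say that $s$ \emph{stores $x$ in register $j$} if it survives $\#^jx\,!$. After $\#^j$, the formula $\mu:=\dia{B^m\,!}\top$ says that register $j$ is occupied. Let $\zeta$ be the conjunction of
\begin{align}
&\dia{\#^m}\top\wedge[\#^{\le m}B^{\le m-1}]\both,\label{eq:s1}\\
&[\#^{\le m}B^{\le m-1}]\neg\bigl(\dia{0B^{\le m}\,!}\top\wedge\dia{1B^{\le m}\,!}\top\bigr),\label{eq:s2}\\
&[\#^{\le m}B^m]\bigl(\dia{!}\top\to\Box\dia{!}\top\bigr),\label{eq:s3}\\
&[\#^{\le m-1}]\bigl(\neg\mu\to\Box[\#]\neg\mu\bigr),\label{eq:s4}\\
&[\#^{\le m-1}]\bigl((\mu\wedge[\#]\neg\mu)\to[\#B^m]\Diamond\dia{!}\top\bigr).\label{eq:s5}
\end{align}
The formula $\xi_m:=\mu\wedge[\#^{[1,m]}]\neg\mu\wedge(K_1K_2)^m\zeta$ has length $O(m)$.

To satisfy it, take as states all sequences $(x_1,\dots,x_k)$ of words in $\{0,1\}^m$, with $0\le k\le m$. Make $p$ true when $k$ is odd. A sequence and its extensions by one word form a $\sim_1$-class when $k$ is even, and a $\sim_2$-class when $k$ is odd. All other classes are singletons. The children of a sequence are then exactly these extensions. Give the sequence the expectation $\#^{\le m}B^m+\sum_{j=0}^k\#^jx_j\,!$, where $x_0=0^m$. Its occupied registers are $0,\dots,k$, and each holds one word. Its children keep these words and fill register $k+1$ in all possible ways. So \eqref{eq:s1}--\eqref{eq:s5} hold at every state, and $\xi_m$ holds at the empty sequence.

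Now let $s_0\models\xi_m$ in any model. All states within $m$ steps of $s_0$ satisfy $\zeta$. By \eqref{eq:s1} they survive all words $\#^jx$, and by \eqref{eq:s2} they store at most one word per register. We claim that for each $(x_1,\dots,x_k)$ with $k\le m$, some state within $k$ steps of $s_0$ has exactly the registers $0,\dots,k$ occupied and stores $x_j$ in register $j$ for $1\le j\le k$.

For $k=0$, take $s_0$. Let $s$ be such a state for some $k<m$, and let $x\in\{0,1\}^m$. By \eqref{eq:s5} after $\#^k$, some child of $s$ stores $x$ in register $k+1$. By \eqref{eq:s3}, this child inherits registers $0,\dots,k$. By \eqref{eq:s4}, its registers $k+2,\dots,m$ are empty. This proves the claim. For $k=m$ we obtain $2^{m^2}$ states with pairwise different register contents.
\end{proof}

\section{Complexity of the Bounded Fragments of \texorpdfstring{$\POLS$}{POL-}}\label{sec:frag}

Fix integers $g\ge0$ and $k\ge1$, and bounds $0\le v\le\infty$ and $1\le d\le\infty$. Let $\SAT(g,k,v,d)$ be the satisfiability problem for $\POLS$ formulas with $g$ agents, $k$ actions, at most $v$ variables and modal depth at most $d$. In this section, completeness refers to polynomial-time reductions.

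\begin{theorem}\label{thm:class}
For $k\ge2$, the problem $\SAT(g,k,v,d)$ is
\begin{enumerate}
\item $\NP$-complete if $d=1$;
\item $\PSPACE$-complete if $g=0$ and $d\ge2$, or if $v=0$ and $d=2$;
\item $\NEXPTIME$-complete otherwise.
\end{enumerate}
For $k=1$, it is
\begin{enumerate}\setcounter{enumi}{3}
\item in $\mathsf P$ if $v<\infty$ and either $g=0$ or $d=1$;
\item $\PSPACE$-complete if $g\ge2$ and $d=\infty$;
\item $\NP$-complete otherwise.
\end{enumerate}
\end{theorem}

\subsection{Fragments with at least two actions}

\begin{lemma}\label{lem:kfree}
Satisfiability of formulas without knowledge operators is in $\PSPACE$. It is $\PSPACE$-hard with two actions, no variables and modal depth two.
\end{lemma}

\begin{proof}
Only one state $s$ matters, and we may assume that the words of $P_s$ have length at most $n=|\phi|$. For each subformula $\dia\pi\psi$, take an automaton for $\pi$ of polynomial size without $\ep$-transitions. For each of its states $q$, let $\dia q\psi$ be the diamond over the language accepted from $q$. The \emph{type} of a word $w\in P_s$ lists the truth values after $w$ of these formulas and of the subformulas of $\phi$.

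The formula $\dia q\psi$ holds after $w$ iff either $q$ is final and $\psi$ holds after $w$, or there is a transition $q\xrightarrow{a}q'$ such that $wa\in P_s$ and $\dia{q'}\psi$ holds after $wa$. So the type of $w$ is computable in polynomial time from the valuation, the set of actions $a$ with $wa\in P_s$, and the types of these words $wa$. An alternating machine guesses the valuation and a type for $\ep$ in which $\phi$ is true. It then repeatedly guesses the available actions and their types, checks the current type, and universally follows one action. At depth $n$ no action may be available. This takes polynomial time, so the problem is in $\PSPACE$.

For hardness we reduce from the truth of quantified Boolean formulas $Q_1x_1\cdots Q_mx_m\,\theta$, with $\theta$ in conjunctive normal form \cite{SM}. Discard the tautological clauses. The assignments that falsify a clause $C$ then form the language of a product $\pi_C$ of $m$ factors, each equal to $0$, $1$ or $B$. Consider
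\[
\bigwedge_{j:\,Q_j=\exists}[B^{j-1}]\dia B\top\ \wedge\bigwedge_{j:\,Q_j=\forall}[B^{j-1}]\both\ \wedge\ \bigwedge_C[\pi_C]\bot .
\]
If this holds at $s$, the existential player wins by staying in $P_s$. Conversely, it holds at a state whose expectation is the sum of the plays of a winning strategy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, items 1--3]
1. At depth one, all arguments of modalities are propositional. Given $s\models\phi$, restrict $P_s$ to $\ep$ and the prefixes of one witness word for each true subformula $\dia\pi\psi$. For each true subformula $\hK_i\psi$, attach to $s$ by $\sim_i$ a copy of one witness, with expectation $\ep$. Discard all other states. The result is a model of $\phi$ of polynomial size, which can be guessed and checked in polynomial time. For hardness, replace each variable $x_j$ of a propositional formula by $\dia{0^j1}\top$. These formulas can take arbitrary truth values independently.

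2. Lemma~\ref{lem:kfree} gives both lower bounds and the upper bound for $g=0$. Let $v=0$ and $d=2$. A knowledge operator in the scope of another modality has an argument equivalent to $\top$ or $\bot$. By reflexivity it can be deleted. So $\phi$ becomes a Boolean combination of knowledge-free formulas and of formulas $\hK_i\psi$ with $\psi$ knowledge-free.

Guess the truth values of the latter and substitute them into $\phi$, obtaining $\phi'$. Let $\nu_i$ be the conjunction of all $\neg\psi$ such that $\hK_i\psi$ is guessed false. The guess extends to a model of $\phi$ iff $\phi'\wedge\bigwedge_i\nu_i$ is satisfiable and $\psi\wedge\nu_i$ is satisfiable for each $\hK_i\psi$ guessed true. Necessity is immediate. For sufficiency, take a separate state for each of these formulas, and join the state for $\psi\wedge\nu_i$ to the first state by $\sim_i$. All these tests are in $\PSPACE$ by Lemma~\ref{lem:kfree}.

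3. Here $g\ge1$, and either $d\ge3$, or $d=2$ and $v\ge1$. Apply Theorems~\ref{thm:upper} and~\ref{thm:one}.
\end{proof}

\subsection{Fragments with one action}

\begin{proof}[Proof of Theorem~\ref{thm:class}, items 4--6]
Let $a$ be the only action.

4. We may assume that the current state has expectation $a^j$ with $j\le n$. So there are $2^v(n+1)$ choices for it. If $g=0$, nothing else matters. If $d=1$, the other states matter only through the set of valuations that each agent considers possible. There are at most $2^{g2^v}$ choices of these sets, a constant. In each case we evaluate $\phi$ in polynomial time, working bottom-up through $I$.

5. Membership is in Theorem~\ref{thm:upper}. Satisfiability in two-agent $\mathsf{S5}$ with a single variable is $\PSPACE$-hard \cite{Hal}. Replace this variable by $\dia a\top$, whose value can be chosen freely at each state.

6. Here $g\le1$ or $d<\infty$, so membership is in Theorem~\ref{thm:upper}. If $v=\infty$, the fragment contains propositional logic. Otherwise $g\ge1$ and $d\ge2$. In a propositional formula, replace each variable $x_j$, $j\ge1$, by $\hK(\dia{a^j}\top\wedge[a^{j+1}]\bot)$. Any assignment is realized by a class that has one state with expectation $\ep$, and one with expectation $a^j$ for each true $x_j$. So the replacement preserves satisfiability in both directions.
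\end{proof}

\section{Related work}\label{sec:rel}

The closest work is \cite{CGGS23}, which follows a study of model checking in \cite{CGGS22}. From it we take the device of observing an address and requiring the remaining states to agree on a tile. Aucher and Schwarzentruber \cite{AS} use a similar device for dynamic epistemic logic. The single-agent $\PSPACE$-hardness proof of \cite{CGGS23} has one state for each clause of a formula. Our probes play a comparable role, but a short formula generates exponentially many of them and checks that their addresses are adjacent. This removes the two-agent binary tree of the earlier reduction, whose description already has quadratic length.

Satisfiability in the product logic $\mathsf K\times\mathsf{S5}$ is $\NEXPTIME$-complete \cite{Marx}. A connection with this logic was suggested in \cite{CGGS23} as a route to the single-agent case. Our reduction is direct and does not use it.

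Ghosh, Ghosh and Schwarzentruber \cite{GGS25} state that satisfiability in $\POL$ with Kleene star is $\mathsf{2EXPTIME}$-complete. Their upper bound is derived from the statement that every satisfiable formula has a model with $2^{O(|\phi|)}$ states (Theorem~7 of the arXiv version). The formulas $\xi_m$ of Theorem~\ref{thm:size} show that this statement fails with two agents, even for star-free formulas. Our counting argument never uses that expectations are finite, so it applies to their models too. None of our results depends on that paper.

Several of our tools are classical. Reading symbols at a fixed offset with a regular expression goes back to the lower bounds of Stockmeyer and Meyer \cite{SM}. The reduction in Lemma~\ref{lem:kfree} and the formulas $\xi_m$ follow the pattern of the tree-forcing formulas of \cite{Lad,HM}, with $\xi_m$ fixing $m$ bits per level instead of one. Halpern \cite{Hal} studied bounds on variables and depth for static epistemic logics. Berman \cite{Ber} used alternating classes with separately bounded resources to give the exact complexity of logical theories.

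\section{Perspectives}\label{sec:persp}

With two actions, polynomial-time reductions do not distinguish one agent from many. The size of models does. Whether running time does is open. By Theorem~\ref{thm:two}, multi-agent satisfiability is in $\NTIME(2^{O(n)})$ exactly when $\AEq=\NE$, and we do not prove that these classes differ.

Our reduction at modal depth two has quadratic length, while the one at depth three is linear. The best exponent at depth two remains to be found. It would also be useful to identify restrictions on observation expressions, weaker than forbidding union, that keep the single-agent problem in $\PSPACE$.

\end{document}
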